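\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE \bf Pareto Efficiency of Distributed Gradient Descent\\ under Arbitrarily Changing Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents weight their neighbors according to their own priorities, the weight matrix of distributed gradient descent is only row stochastic. If the weights settle, the agents are known to approach a Pareto optimal point. This paper treats weights that change arbitrarily and forever. We show that row stochasticity alone makes the algorithm Pareto efficient for most step sizes, with no assumption of connectivity, balance or ergodicity. For objectives with condition number $\kappa\ge2$ and initial suboptimality $\Delta$, the Pareto error, averaged over time and over agents according to their influence, sums to $O(\Delta\log\kappa)$ over all small dyadic step sizes. The bound does not depend on the network, the number of agents, the dimension or the horizon $T$. A randomly drawn step size therefore gives error $O(\Delta\log\kappa/\log T)$, and one random diminishing schedule drives the average error to zero almost surely for every sequence of weights. The rate is optimal in $\Delta$, $\kappa$ and $T$ among all methods that linearly combine priority-weighted gradients. We also show that every predetermined schedule of small steps can fail with two agents, and we extend the upper bound to nonsmooth convex objectives.
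\end{abstract}

\section{INTRODUCTION}

In distributed gradient descent, each agent averages the states of its neighbors and takes a gradient step on its own objective \cite{NO,NOP}. With doubly stochastic weights, the network minimizes the sum of the objectives. Blondin and Hale \cite{BH,BH2} let the weights express the agents' priorities. The weight matrices are then only row stochastic, and the priorities select a point of the Pareto Front. Their analysis relies on the priorities converging to a common vector. One of their motivations, however, is that agents should be able to revise priorities while they optimize, and they leave such real-time changes to future work.

The question behind this is whether giving up double stochasticity only changes \emph{which} Pareto optimal point is reached, or whether it destroys Pareto optimality. Optimality is known to survive for a fixed matrix \cite{CS}, for the convergent matrices of \cite{BH,BH2}, and for independent identically distributed matrices \cite{MBF}. In each case there is a limiting weighted sum to minimize. It also survives for a scalar decision variable, where the Pareto set is an interval \cite{SV}. Other algorithms cancel the imbalance of the weights by using out-degrees or auxiliary vectors indexed by the agents \cite{NOl,FROST,Xie,LSY}. They minimize a fixed sum, so they discard the priorities carried by the weights, and they need connectivity. For the original algorithm with general weights and vector decisions there is no limiting problem, and we know of no earlier efficiency guarantee.

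This paper answers the question for every sequence of row-stochastic matrices. Changing priorities can resonate with a given step size and push the agents away from the Pareto set (Theorem~\ref{th:two}). They cannot resonate with many step sizes at once. Our main result, Theorem~\ref{th:main}, shows that only $O((\Delta/\epsilon)\log 2\kappa)$ dyadic step sizes have an average error above $\epsilon$, however large the network and however long the run. It also identifies the point selected: an agent nearly minimizes the weighted sum given by the weights with which recent gradients entered its state. A random step size then yields the rate $\Delta\log(2\kappa)/\log T$. This rate is slow, but Theorem~\ref{th:many} shows that momentum, adaptive steps, averaging and parallel runs cannot improve it in the worst case. For $\kappa\ge2$ and small $\epsilon/\Delta$, reaching Pareto error $\epsilon$ from priority-weighted gradients takes $\kappa^{\Theta(\Delta/\epsilon)}$ iterations.

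The usual analysis first bounds the disagreement between agents, which is impossible without connectivity. We compare instead two runs that share their weights and differ in step size. The average cost is almost monotone in the step size, its increments control the distance between the two runs, and two runs can stay close only near the Pareto set. Several ingredients come from elsewhere. Absolute probability sequences are due to Kolmogorov \cite{Kol}, and their use in quadratic comparison functions is developed in \cite{TN}. The monotonicity argument is modeled on the classical one for regularization paths \cite{Hal}. The idea that an arbitrary bounded sequence is predictable at a random time scale, with error of order $1/\log T$, is due to Drucker \cite{Dru} and was developed in \cite{QV}. The lower bound places the two-party chains of \cite{AS,Nes} on a tree of time intervals.

Section~\ref{sec:graph} describes the agents' interactions, and Section~\ref{sec:model} states the problem and the update law. Section~\ref{sec:compare} compares runs with different step sizes. Section~\ref{sec:conv} derives the performance bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

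\section{GRAPH THEORY AND MULTI-AGENT INTERACTIONS}
\label{sec:graph}

There are $n$ agents. At iteration $k\ge0$, agent $i$ gives weight $a^i_j(k)\ge0$ to the state of agent $j$, where $\sum_j a^i_j(k)=1$. These weights form row $i$ of the row-stochastic matrix $A(k)$. The communication graph has an edge from $j$ to $i$ when $a^i_j(k)>0$. It may be directed, time-varying and disconnected. The transition matrices are $\Phi(k,s)=A(k)\cdots A(s)$, with $\Phi(s-1,s)$ the identity.

An \emph{influence sequence}, or absolute probability sequence, is a sequence of probability row vectors with
\begin{equation}
\phi(k)=\phi(k+1)A(k).
\end{equation}
On a finite horizon $T$, every choice of $\phi(T)$ gives one. On an infinite horizon one exists by compactness \cite{Kol}. We fix an influence sequence, and all results hold for every choice. For doubly stochastic matrices one may take $\phi_i(k)=1/n$. If all edges are bidirectional, the diagonal is positive, and the positive weights are bounded away from zero, then $\phi$ can be chosen bounded away from zero, even without connectivity \cite{TN}.

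The next assumption is not needed for the main theorem. We invoke it only to pass from an influence-weighted average to the worst agent.

\begin{assumption}\label{as:mix}
There is an integer $M\ge1$ such that any two rows of any product of $M$ consecutive matrices are within $\ell_1$ distance $1$. \hfill$\triangle$
\end{assumption}

In \cite{BH} the graph is fixed and connected, and all self-weights and edge weights are at least $\eta_A$. Products of $n-1$ matrices then have all entries at least $\eta_A^{n-1}$, so Assumption~\ref{as:mix} holds with $M=(n-1)\lceil\eta_A^{1-n}\rceil$.

\section{MULTI-AGENT OPTIMIZATION MODEL}
\label{sec:model}

This section defines the Pareto error and the algorithm. We write $|\cdot|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

\subsection{Problem Formulation}

Agent $i$ holds an objective $f_i:\R^m\to\R$. Except in Section~\ref{sec:convex}, we assume the following.

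\begin{assumption}\label{as:f}
Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $f_i(0)-\min f_i\le\Delta$. \hfill$\triangle$
\end{assumption}

Put $\kappa=L/\mu$, and subtract constants so that $\min f_i=0$. For a \emph{priority vector} $w$, that is, a probability vector in $\R^n$, let $F_w=\sum_jw_jf_j$ and
\begin{equation}
g(w,x)=F_w(x)-\min F_w,\qquad \gamma(x)=\min_w g(w,x).
\end{equation}
We call $\gamma(x)$ the \emph{Pareto error}. No decision improves every objective by more than $\gamma(x)$, and under Assumption~\ref{as:f} the point $x$ is Pareto optimal exactly when $\gamma(x)=0$.

\begin{problem}\label{pr:main}
Choose step sizes, without knowing the matrices $A(k)$, so that distributed gradient descent has small Pareto error. Identify priorities $w$ for which $g(w,\cdot)$ is small at the agents' states. \hfill$\diamond$
\end{problem}

We will use two standard inequalities. If $\psi\ge0$ has an $L$-Lipschitz gradient, then
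\begin{equation}\label{eq:smooth}
|\nabla\psi|^2\le2L\psi,\qquad \psi(x)\le2\psi(y)+L|x-y|^2.
\end{equation}

\subsection{Update Law}

Starting from $x^i(0)=0$, agent $i$ computes
\begin{equation}\label{eq:update}
\begin{split}
v^i(k)&=\sum_{j=1}^na^i_j(k)x^j(k),\\
x^i(k+1)&=v^i(k)-\alpha\nabla f_i(z^i(k)).
\end{split}
\end{equation}
We cover both usual choices of the point $z^i(k)$.

\begin{assumption}\label{as:form}
One of the following holds.
\begin{itemize}
\item[(a)] $z^i(k)=x^i(k)$, as in \cite{BH,NO}, and $a^i_i(k)\ge\eta>0$ for all $i$ and $k$.
\item[(b)] $z^i(k)=v^i(k)$, as in \cite{NOP}. The matrices are then unrestricted, and we put $\eta=1$. \hfill$\triangle$
\end{itemize}
\end{assumption}

Unrolling \eqref{eq:update} gives
\begin{equation}\label{eq:unroll}
x^i(k)=-\alpha\sum_{s=1}^k\sum_{j=1}^n[\Phi(k-1,s)]_{ij}\nabla f_j(z^j(s-1)).
\end{equation}
For a window length $1\le\ell\le k$, define the \emph{effective priorities} of agent $i$ by
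\begin{equation}
w^i_j(k;\ell)=\frac1\ell\sum_{s=k-\ell+1}^{k}[\Phi(k-1,s)]_{ij}.
\end{equation}
This is the share of objective $j$ in the last $\ell$ gradient steps that reached agent $i$. In the setting of \cite{BH}, it tends to the average of the initial priorities as $k$ and $\ell$ grow. Over a horizon $T$, we measure the run with step size $\alpha$ by
\begin{equation}\label{eq:err}
\Err(\alpha,\ell)=\frac1T\sum_{k=\ell}^{T-1}\sum_{i=1}^n\phi_i(k)\,g\big(w^i(k;\ell),x^i(k)\big).
\end{equation}
Each value of $g$ here bounds $\gamma(x^i(k))$ from above.

The weights $\phi_i(k)$ cannot be dropped in general. An agent that follows two isolated agents, and to whom nobody listens, settles near an average of their minimizers. That average need not be close to the Pareto set.

\section{COMPARISON OF RUNS WITH DIFFERENT STEP SIZES}
\label{sec:compare}

In this section, we view the network along a random path and compare two runs on that path. We then sum the comparison over dyadic step sizes.

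\subsection{The backward walk}

Let $I_T,I_{T-1},\dots,I_0$ be the Markov chain with $I_T\sim\phi(T)$ that moves from $I_{k+1}=i$ to $I_k=j$ with probability $a^i_j(k)$. Then $I_k\sim\phi(k)$. This chain is only a device of the proof. Define
\begin{align*}
X_k&=x^{I_k}(k),& V_k&=v^{I_{k+1}}(k),& Z_k&=z^{I_{k+1}}(k),\\
h_k&=f_{I_{k+1}},& G_k&=\nabla h_k(Z_k),& N_k&=X_k-V_k.
\end{align*}
The update law becomes
\begin{equation}\label{eq:rec}
X_{k+1}=V_k-\alpha G_k=X_k-N_k-\alpha G_k.
\end{equation}
A superscript indicates the step size. For two runs with step sizes $\alpha$ and $\beta$, evaluated on the same path, we write $\delta X=X^\alpha-X^\beta$, and likewise for the other variables. For a random sequence $Y$, let
\[
\av{Y}=\frac1T\sum_{k=0}^{T-1}\E Y_k,\qquad \|Y\|=\av{|Y|^2}^{1/2}.
\]

\begin{lemma}\label{lem:walk}
The following hold.

\noindent\textit{a)} $\E[N_k\mid I_{k+1},\dots,I_T]=0$. In particular, in mean square, $N_k$ is orthogonal to $V_k$ and to $N_s$ for $s\ne k$.

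\noindent\textit{b)} $\eta\,\E|Z_k-V_k|^2\le\E|N_k|^2$, and hence $\|X-Z\|\le2\eta^{-1/2}\|N\|$.

\noindent\textit{c)} Parts \textit{a)} and \textit{b)} also hold for the difference of two runs.

\noindent\textit{d)} For $k\ge\ell$, let $H_k=\frac1\ell\sum_{j=1}^\ell h_{k-j}$ and $\Gamma_k=H_k(X_k)-\min H_k$. Put $\Gamma_k=0$ for $k<\ell$. Then $\Err(\alpha,\ell)\le\av{\Gamma}$.
\end{lemma}

\begin{proof}
\textit{a)} Given $I_{k+1}=i$ and $I_{k+2},\dots,I_T$, the mean of $X_k$ is $v^i(k)$. Moreover, $V_k$ and the $N_s$ with $s>k$ are functions of $I_{k+1},\dots,I_T$.

\textit{b)} In form (b) we have $Z_k=V_k$. In form (a),
\begin{align*}
\E[\,|N_k|^2\mid I_{k+1}=i\,]&=\sum_ja^i_j(k)|x^j(k)-v^i(k)|^2\\
&\ge\eta\,|x^i(k)-v^i(k)|^2.
\end{align*}
The second claim follows from $X-Z=N+(V-Z)$.

\textit{c)} Both arguments use only the linear relations between $x$, $v$ and $z$, which differences also satisfy.

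\textit{d)} Given $I_k=i$, we have $X_k=x^i(k)$, and the law of $I_s$ is row $i$ of $\Phi(k-1,s)$. The conditional mean of $H_k$ is therefore $F_{w^i(k;\ell)}$. The mean of $\min H_k$ is at most the minimum of this mean. Hence $\E[\Gamma_k\mid I_k=i]\ge g(w^i(k;\ell),x^i(k))$.
\end{proof}

\subsection{Monotonicity of the average cost}

Let $J(\alpha)=\av{h(Z^\alpha)}\ge0$ be the average cost of a run. For a pair of runs, define the Bregman divergence
\[
B_k=h_k(Z^\beta_k)-h_k(Z^\alpha_k)-G^\alpha_k\cdot(Z^\beta_k-Z^\alpha_k)\ge0.
\]
The next lemma shows that $J$ decreases with the step size, up to a discretization term, and that the decrease bounds the distance between the runs.

\begin{lemma}\label{lem:mono}
Let $\alpha>\beta\ge0$ and $U=\alpha G^\alpha-\beta G^\beta$. Then
\begin{equation}\label{eq:mono}
\begin{split}
\alpha\av{B}+\tfrac14\|\delta N\|^2\le{}&(\alpha-\beta)\big(J(\beta)-J(\alpha)\big)\\
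&+\tfrac{3}{2\eta}\|U\|^2.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $\delta X_{k+1}=\delta V_k-U_k$. By Lemma~\ref{lem:walk}, $\E|\delta V_k|^2=\E|\delta X_k|^2-\E|\delta N_k|^2$. Also,
\[
-2U_k\cdot\delta V_k\le-2U_k\cdot\delta Z_k+\tfrac\eta2|\delta Z_k-\delta V_k|^2+\tfrac2\eta|U_k|^2.
\]
Expanding $|\delta X_{k+1}|^2$ and using Lemma~\ref{lem:walk}b and $\eta\le1$, we get
\begin{align*}
\E|\delta X_{k+1}|^2\le{}&\E|\delta X_k|^2-\tfrac12\E|\delta N_k|^2\\
&-2\,\E\,U_k\cdot\delta Z_k+\tfrac3\eta\E|U_k|^2.
\end{align*}
Since $\delta X_0=0$, summing over $k$ gives
\[
\av{U\cdot\delta Z}+\tfrac14\|\delta N\|^2\le\tfrac3{2\eta}\|U\|^2.
\]
By the definition of $B_k$ and by convexity,
\begin{align*}
G^\alpha_k\cdot\delta Z_k&=h_k(Z^\alpha_k)-h_k(Z^\beta_k)+B_k,\\
G^\beta_k\cdot\delta Z_k&\le h_k(Z^\alpha_k)-h_k(Z^\beta_k).
\end{align*}
Thus $\av{U\cdot\delta Z}\ge(\alpha-\beta)(J(\alpha)-J(\beta))+\alpha\av B$, which proves \eqref{eq:mono}.
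\end{proof}

\subsection{Summation over dyadic step sizes}

Define the step sizes and window lengths
\begin{equation}\label{eq:steps}
\alpha_r=\frac{\eta}{6L}\,2^{-r},\qquad \ell_r=\Big\lfloor\frac1{L\alpha_r}\Big\rfloor,\qquad r=0,1,\dots
\end{equation}
For an integer $q\ge1$ and the pair $(\alpha,\beta)=(\alpha_r,\alpha_{r+q})$, put
\[
e_{r,q}=\av B+\frac{\|\delta N\|^2}{4\alpha_r},\qquad p_r=\frac{\|N^{\alpha_r}\|^2}{\alpha_r}.
\]
The first quantity measures the distance between two runs. The second measures the disagreement between neighbors in one run.

\begin{lemma}\label{lem:sum}
We have $\sum_{r\ge0}e_{r,q}\le7q\Delta$ and $\sum_{r\ge0}p_r\le330\Delta$.
\end{lemma}

\begin{proof}
The run with step size zero stays at the origin, so $J(0)\le\Delta$. By \eqref{eq:smooth}, $\|G^\alpha\|^2\le2LJ(\alpha)$. For $\alpha\le\alpha_0$, Lemma~\ref{lem:mono} with $\beta=0$ therefore gives
\[
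\alpha J(\alpha)+\tfrac14\|N^\alpha\|^2\le\alpha\Delta+\tfrac12\alpha J(\alpha).
\]
Hence $J(\alpha)\le2\Delta$, $\|G^\alpha\|^2\le4L\Delta$ and $p_r\le4\Delta$.

For the pair $(\alpha_r,\alpha_{r+q})$ we obtain $\|U\|^2\le9\alpha_r^2L\Delta$. Dividing \eqref{eq:mono} by $\alpha_r$ gives
\[
e_{r,q}\le(1-2^{-q})\big(J(\alpha_{r+q})-J(\alpha_r)\big)+\tfrac94\,2^{-r}\Delta.
\]
The differences telescope and $0\le J\le2\Delta$. Every partial sum is thus at most $2q\Delta+\frac92\Delta\le7q\Delta$.

The triangle inequality gives $\sqrt{p_r}\le2^{-1/2}\sqrt{p_{r+1}}+2\sqrt{e_{r,1}}$. Since $p_r$ is bounded, iteration yields
\[
\sqrt{p_r}\le2\sum_{j\ge0}2^{-j/2}\sqrt{e_{r+j,1}}.
\]
By Minkowski's inequality, $\sum_rp_r\le4(1-2^{-1/2})^{-2}\cdot7\Delta\le330\Delta$.
\end{proof}

\section{GRADIENT CONVERGENCE}
\label{sec:conv}

This section solves Problem~\ref{pr:main}. We first bound the error for arbitrary weights, then treat individual agents and diminishing step sizes, and finally remove smoothness and strong convexity.

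\subsection{Performance bound for arbitrary weights}

Fix $q=\lceil\log_2 2\kappa\rceil$. The next lemma uses a window that is long for one run and short for the other. Over this window, the gradients of the fast run nearly cancel and the slow run barely moves. If the runs are close, the slow run must be near a minimizer of the window's average objective.

\begin{lemma}\label{lem:gap}
For every $r\ge0$, $\Err(\alpha_{r+q},\ell_{r+q})\lesssim e_{r,q}+p_{r+q}$.
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_r$, $\beta=\alpha_{r+q}$, $\ell=\ell_{r+q}$, $e=e_{r,q}$ and $p=p_{r+q}$. Since $2\kappa\le\alpha/\beta\le4\kappa$, \eqref{eq:steps} gives
\begin{equation}\label{eq:scales}
\beta\ell\le\frac1L,\qquad\frac1\mu\le\alpha\ell\le\frac4\mu,\qquad\frac\alpha\eta\le\frac1L.
\end{equation}
The function
\[
\psi_s(x)=h_s(x)-h_s(Z^\alpha_s)-G^\alpha_s\cdot(x-Z^\alpha_s)
\]
is nonnegative, and $\psi_s(Z^\beta_s)=B_s$. Strong convexity and \eqref{eq:smooth} show that $B_s\ge\frac\mu2|\delta Z_s|^2$ and $B_s\ge\frac1{2L}|\delta G_s|^2$. Together with Lemma~\ref{lem:walk}b,c and \eqref{eq:scales}, this gives
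\begin{equation}\label{eq:deltas}
\|\delta N\|\lesssim\sqrt{\alpha e},\quad \|\delta G\|\lesssim\sqrt{Le},\quad\|\delta X\|\lesssim\sqrt{e/\mu}.
\end{equation}

\textit{Step 1: sums of gradients.} For $1\le j\le\ell$, let $(S_jY)_k=\sum_{s=k-j}^{k-1}Y_s$ when $k\ge\ell$, and $(S_jY)_k=0$ otherwise. Then $\|S_jY\|\le\ell\|Y\|$ for every $Y$. For $Y=N^\beta$ and $Y=\delta N$, orthogonality improves this to $\|S_jY\|\le\sqrt\ell\,\|Y\|$.

Summing \eqref{eq:rec} for both runs gives, for $k\ge\ell$,
\[
(S_jU)_k=\delta X_{k-j}-\delta X_k-(S_j\delta N)_k.
\]
By \eqref{eq:scales} and \eqref{eq:deltas},
\[
\|S_jU\|\lesssim\sqrt{e/\mu},\qquad\beta\|S_j\delta G\|\lesssim\sqrt{e/L}.
\]
Now $U=(\alpha-\beta)G^\alpha+\beta\,\delta G$ and $G^\beta=G^\alpha-\delta G$. Using $\beta\le\alpha/(2\kappa)$, we obtain in turn
\begin{equation}\label{eq:sums}
\alpha\|S_jG^\alpha\|\lesssim\sqrt{e/\mu},\qquad\beta\|S_jG^\beta\|\lesssim\sqrt{e/L}.
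\end{equation}

\textit{Step 2: motion of the slow run.} Let $(D_j)_k=X^\beta_k-Z^\beta_{k-j}$ when $k\ge\ell$, and zero otherwise. By \eqref{eq:rec},
\[
(D_j)_k=(X^\beta-Z^\beta)_{k-j}-(S_jN^\beta)_k-\beta(S_jG^\beta)_k.
\]
Since $\|N^\beta\|=\sqrt{\beta p}$, Lemma~\ref{lem:walk}b, \eqref{eq:scales} and \eqref{eq:sums} give
\begin{equation}\label{eq:motion}
\|D_j\|\lesssim\big(\eta^{-1/2}+\sqrt\ell\big)\sqrt{\beta p}+\sqrt{\frac eL}\lesssim\sqrt{\frac{p+e}L}.
\end{equation}

\textit{Step 3: the error.} Fix $k\ge\ell$. Let $u$ minimize $H_k$ and put $x=X^\beta_k$, so that $\Gamma_k=H_k(x)-H_k(u)$ for the slow run. For $s=k-j$, \eqref{eq:smooth} gives
\begin{align*}
h_s(x)-h_s(u)&=\psi_s(x)-\psi_s(u)+G^\alpha_s\cdot(x-u)\\
&\le2B_s+L|(D_j)_k|^2+G^\alpha_s\cdot(x-u).
\end{align*}
With $\bar G=(S_\ell G^\alpha)_k/\ell$, strong convexity of $H_k$ gives
\[
\bar G\cdot(x-u)\le\frac{|\bar G|^2}\mu+\frac\mu4|x-u|^2\le\frac{|\bar G|^2}\mu+\frac{\Gamma_k}2.
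\]
Averaging over $j$, then over $k$ and the walk, we find
\[
\tfrac12\av\Gamma\le2\av B+L\max_j\|D_j\|^2+\frac{\|S_\ell G^\alpha\|^2}{\mu\ell^2}.
\]
The first term is at most $2e$. The second is $\lesssim p+e$ by \eqref{eq:motion}. The third is $\lesssim e/(\mu\alpha\ell)^2\le e$ by \eqref{eq:sums} and \eqref{eq:scales}. Lemma~\ref{lem:walk}d completes the proof.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{th:main}
Let Assumptions~\ref{as:f} and~\ref{as:form} hold. For every sequence of row-stochastic matrices, every influence sequence and every horizon $T$,
\begin{equation}\label{eq:main}
\sum_{r\ge q}\Err(\alpha_r,\ell_r)\le C\Delta\log 2\kappa,
\end{equation}
where $C$ is an absolute constant.
\end{Theorem}

\begin{proof}
Sum Lemma~\ref{lem:gap} over $r\ge0$ and apply Lemma~\ref{lem:sum}.
\end{proof}

\begin{corollary}\label{cor:random}
Let $T\ge(48\kappa/\eta)^2$. Draw $r$ uniformly among the integers $r\ge q$ with $\ell_r\le T/2$, and run \eqref{eq:update} with step size $\alpha_r$. Independently, draw an integer $k$ uniformly from $[T/2,T)$. Then, for every fixed sequence of matrices,
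\[
\E\sum_{i}\phi_i(k)\,g\big(w^i(k;\ell_r),x^i(k)\big)\lesssim\frac{\Delta\log2\kappa}{\log T}.
\]
\end{corollary}

\begin{proof}
There are at least $\log_2(\eta T/(48\kappa))\ge\frac12\log_2T$ values of $r$ and at least $T/3$ values of $k$. Divide \eqref{eq:main} accordingly.
\end{proof}

\begin{remark}\label{rem:feedback}
Theorem~\ref{th:main} is deterministic. Suppose the agents carry $O(\log T)$ copies of their state, one for each step size, and mix all copies with the same weights. The bound then holds on average over the copies even if the weights are chosen in reaction to all the current states.
\end{remark}

\begin{remark}\label{rem:varying}
The proofs use only that $h_k$ is determined by $(k,I_{k+1})$ and satisfies Assumption~\ref{as:f}. They therefore apply to a single agent with $h_k=F_{w(k)}$, shifted to have minimum zero, for arbitrary priorities $w(k)$. Corollary~\ref{cor:random} then holds for the iteration $x(k+1)=x(k)-\alpha\nabla F_{w(k)}(x(k))$, with $\eta=1$. The effective priorities are the average of the last $\ell_r$ vectors $w(s)$.
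\end{remark}

\subsection{Individual agents and diminishing step sizes}

The following lemma gives uniform bounds on the states.

\begin{lemma}\label{lem:ball}
Let $\alpha\le\eta/L$ and $\mathcal B=\{x:|x|^2\le2\Delta/\mu\}$. One step of \eqref{eq:update} keeps all states in $\mathcal B$ and contracts the distance $\max_i|x^i-\tilde x^i|$ by the factor $1-\alpha\mu$. The ball $\mathcal B$ contains the minimizer of every $F_w$. On $\mathcal B$ we have $0\le f_j\le4\kappa\Delta$ and $|\nabla f_j|\le\Lambda:=\sqrt{8\kappa L\Delta}$.
\end{lemma}

\begin{proof}
Put $\theta=\alpha/\eta\le1/L$. The map $P_i(x)=x-\theta\nabla f_i(x)$ is a $(1-\theta\mu)$-contraction \cite{Nes}. Strong convexity gives $\nabla f_i(x)\cdot x\ge f_i(x)-\Delta+\frac\mu2|x|^2$. With \eqref{eq:smooth}, this yields
\[
|P_i(x)|^2\le(1-\theta\mu)|x|^2+2\theta\Delta,
\]
so $P_i$ maps $\mathcal B$ into itself. In form (b) the new state is $P_i(v^i)$. In form (a) it is a convex combination of $P_i(x^i)$, with weight $\eta$, and the old states. This proves the first claim. The others follow from $F_w(0)-\min F_w\le\Delta$ and \eqref{eq:smooth}.
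\end{proof}

\begin{Theorem}\label{th:all}
Under Assumptions~\ref{as:mix}, \ref{as:f} and~\ref{as:form},
\[
\sum_{r\ge q+\log_2M}\frac1T\sum_{k=\ell_r}^{T-1}\max_ig\big(w^i(k;\ell_r),x^i(k)\big)\lesssim\Delta\log2\kappa,
\]
where the term indexed by $r$ uses the run with step size $\alpha_r$.
\end{Theorem}

\begin{proof}
Half the largest $\ell_1$ distance between two rows is submultiplicative on stochastic matrices. Two rows of a product of $j$ consecutive matrices are therefore within distance $2\cdot2^{-\lfloor j/M\rfloor}$, and these bounds sum to $4M$. By \eqref{eq:unroll} and Lemma~\ref{lem:ball}, any two agents satisfy
\begin{equation}\label{eq:cons}
|x^i(k)-x^{i'}(k)|\le4M\alpha_r\Lambda,
\end{equation}
and their effective priorities are within $\ell_1$ distance $4M/\ell_r$. On $\mathcal B$, the function $g$ is $\Lambda$-Lipschitz in $x$ and $8\kappa\Delta$-Lipschitz in $w$. The errors of any two agents thus differ by at most $C\kappa ML\alpha_r\Delta$. These differences sum to at most $C\Delta$ over $r\ge q+\log_2M$, and Theorem~\ref{th:main} gives the result.
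\end{proof}

Hence the rate of Corollary~\ref{cor:random} holds for the worst agent once $T\ge(96\kappa M/\eta)^2$, if $r$ is drawn from this smaller range. The mixing time $M$ restricts the step sizes, but it does not multiply the error.

We next remove the horizon. Divide time into stages, where stage $t=1,2,\dots$ has $t$ iterations. In stage $t$ all agents use the step size $\alpha_{q+r}$, with $r$ drawn independently and uniformly from the integers in $[\frac14\log_2t,\,1+\frac12\log_2t]$. The states are never reset.

\begin{Theorem}\label{th:as}
Let Assumptions~\ref{as:f} and~\ref{as:form} hold. For every infinite sequence of row-stochastic matrices and every influence sequence, this schedule satisfies, almost surely,
\[
\limsup_{T\to\infty}\frac{\log T}T\sum_{k<T}\sum_i\phi_i(k)\gamma(x^i(k))\le C\Delta\log2\kappa.
\]
Under Assumption~\ref{as:mix}, the inner sum may be replaced by $\max_i\gamma(x^i(k))$.
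\end{Theorem}

\begin{proof}
In this proof, $O(\cdot)$ may depend on $\mu,L,\Delta,\eta$ and, where it is used, $M$. For stage $t$, consider an auxiliary run with the same matrices and step size that starts the stage at the origin. Let $Y_t$ be its influence-weighted Pareto error, averaged over the stage. The $Y_t$ are independent and lie in $[0,4\kappa\Delta]$.

The windows in stage $t$ have length $O(\sqrt t)$, and there are at least $\frac14\log_2t$ choices of $r$. Theorem~\ref{th:main} with horizon $t\ge2$ gives
\[
\E Y_t\le\frac{C\Delta\log2\kappa}{\log t}+O(t^{-1/2}).
\]
By Lemma~\ref{lem:ball}, the true and auxiliary runs are within distance $O((1-\alpha\mu)^s)$ after $s$ steps of the stage. Since $\gamma$ is Lipschitz on $\mathcal B$, their stage averages differ by $O(1/(\alpha t))=O(t^{-1/2})$.

Hoeffding's inequality and the Borel--Cantelli lemma give
\[
\sum_{t\le t'}t\,(Y_t-\E Y_t)=O\big((t')^{3/2}\log t'\big)
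\]
almost surely. The first $t'$ stages contain $t'(t'+1)/2$ iterations, and an incomplete last stage contributes $O(t')$. Since $\sum_{2\le t\le t'}t/\log t\lesssim(t')^2/\log t'$, the first claim follows. Under Assumption~\ref{as:mix}, \eqref{eq:cons} shows that the agents' errors in the auxiliary run differ by $O(t^{-1/4})$, which proves the second.
\end{proof}

\subsection{Convex objectives}
\label{sec:convex}

We now drop Assumption~\ref{as:f}. Let $\mathcal X$ be a closed convex set that contains the origin and lies in the ball of radius $R$ around it. Let each $f_i$ be convex, with subgradients of norm at most $\Lambda$ on $\mathcal X$. As in \cite{NOP}, the update uses a subgradient and is followed by projection onto $\mathcal X$. All minima are taken over $\mathcal X$, so that $0\le f_i\le2\Lambda R$ there. Lemma~\ref{lem:walk} is unchanged.

\begin{Theorem}\label{th:convex}
Let Assumption~\ref{as:form} hold, let $K\ge2$ be an integer with $T\ge4K^22^K/\eta$, and redefine
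\[
q=\lceil3\log_2K\rceil,\quad\alpha_r=\frac{\eta R}{\Lambda}2^{-r},\quad\ell_r=\Big\lceil\frac{2^r}{\eta K^2}\Big\rceil.
\]
Then, for every sequence of row-stochastic matrices,
\[
\frac1K\sum_{r=q+1}^{q+K}\Err(\alpha_r,\ell_r)\lesssim\Lambda R\,\frac{\log K}K.
\]
\end{Theorem}

\begin{proof}
Let $\alpha\le\eta R/\Lambda$. Let $u\in\mathcal X$ be a point that may depend on the whole walk. Projection is nonexpansive, so convexity and Young's inequality give
\begin{align*}
|X_{s+1}-u|^2\le{}&|V_s-u|^2-2\alpha\big(h_s(Z_s)-h_s(u)\big)\\
&+\tfrac\eta2|Z_s-V_s|^2+3\alpha^2\Lambda^2/\eta.
\end{align*}
Moreover,
\[
|V_s-u|^2=|X_s-u|^2-|N_s|^2-2N_s\cdot V_s+2N_s\cdot u.
\]
Sum over a window $W$ of $\ell$ consecutive iterations starting at $s_0$, and put $Q=\sum_{s\in W}\E|N_s|^2$. Lemma~\ref{lem:walk} gives
\begin{multline}\label{eq:regret}
2\alpha\,\E\sum_{s\in W}\big(h_s(Z_s)-h_s(u)\big)+\tfrac12Q\\
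\le\E|X_{s_0}-u|^2+2\,\E\Big[u\cdot\sum_{s\in W}N_s\Big]+\frac{3\ell\alpha^2\Lambda^2}\eta.
\end{multline}
Taking $u=0$ and the whole horizon shows that $\|N^\alpha\|^2\le10\alpha\Lambda R$. For general $u$, orthogonality bounds the middle term on the right by $2R\sqrt Q\le\frac12Q+2R^2$. Hence
\begin{equation}\label{eq:regret2}
\frac1\ell\,\E\sum_{s\in W}\big(h_s(Z^\alpha_s)-h_s(u)\big)\le\frac{3R^2}{\alpha\ell}+\frac{3\alpha\Lambda^2}{2\eta}.
\end{equation}

Fix $q<r\le q+K$, and put $\beta=\alpha_r$, $\alpha=\alpha_{r-q}$ and $\ell=\ell_r$. Then
\[
\beta\ell\le\frac{2R}{\Lambda K^2},\qquad\alpha\ell\ge\frac{KR}\Lambda,\qquad\frac1\eta\le\ell\le\frac TK.
\]
Since $|X^\beta_{s+1}-V^\beta_s|\le\beta\Lambda$, the argument of Step 2 in Lemma~\ref{lem:gap} gives
\[
\|D_j\|\le\big(2\eta^{-1/2}+\sqrt\ell\big)\|N^\beta\|+\beta\ell\Lambda\lesssim R/K.
\]
Let $u$ minimize $H_k$ over $\mathcal X$. For $s=k-j$, write $h_s(X^\beta_k)-h_s(u)$ as the sum of
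\[
h_s(X^\beta_k)-h_s(Z^\beta_s),\quad h_s(Z^\beta_s)-h_s(Z^\alpha_s),\quad h_s(Z^\alpha_s)-h_s(u).
\]
Average over $j$, $k$ and the walk. The first term contributes at most $\Lambda\max_j\|D_j\|$. The second contributes at most $J(\beta)-J(\alpha)+4\Lambda R\ell/T$, because all but $2\ell$ iterations lie in exactly $\ell$ windows. The third is bounded by \eqref{eq:regret2}. By Lemma~\ref{lem:walk}d,
\[
\Err(\alpha_r,\ell_r)\le J(\alpha_r)-J(\alpha_{r-q})+C\Lambda R\big(K^{-1}+2^{q-r}\big).
\]
Summing over $r$ and using $0\le J\le2\Lambda R$ gives a total of at most $(2q+C)\Lambda R$.
\end{proof}

With $K$ of order $\log T$, a random step size thus gives error $O(\Lambda R\log\log T/\log T)$ as $T\to\infty$.

\section{LOWER BOUNDS}
\label{sec:lower}

This section presents two scenarios. The first has two agents and shows that a schedule fixed in advance must be random and cannot beat $1/\log T$. The second has many agents and gives the optimal rate for a much wider class of algorithms.

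\subsection{Two agents}

On $\R^4$, let
\[
f_{1,2}(x)=\frac12\sum_{\lambda=1}^3\lambda\,(x_\lambda\mp1)^2+\frac12(x_4-1)^2.
\]
Both rows of $A(k)$ equal $(\frac12+\frac14\xi_k,\ \frac12-\frac14\xi_k)$, where $\xi_k=\pm1$. The agents thus always agree on the priorities, and the weights satisfy Assumption~2 of \cite{BH} with $\eta_A=1/4$. A \emph{schedule} consists of step sizes $\alpha(k)\in[0,\bar\alpha]$ and an output time $t\le T$, all chosen before the run.

\begin{Theorem}\label{th:two}
There are absolute constants $\bar\alpha,c>0$ such that the following hold for $T\ge2$, for both agents and both forms of \eqref{eq:update}.

\noindent\textit{a)} For every deterministic schedule, some sequence $\xi$ gives $\gamma(x^i(t))\ge c$.

\noindent\textit{b)} For every random schedule, some fixed sequence $\xi$ gives $\E\gamma(x^i(t))\ge c/\log T$.
\end{Theorem}

\begin{proof}
Fix a deterministic schedule. By Lemma~\ref{lem:ball} the states are bounded by an absolute constant. Both agents have the same average $v(k)$, and $x^i(k)=v(k)+O(\bar\alpha)$. For $\lambda=1,2,3$ it follows that
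\begin{multline*}
v_\lambda(k+1)=e^{-\lambda\alpha(k)}v_\lambda(k)\\
+\big(1-e^{-\lambda\alpha(k)}\big)\big(\tfrac12\xi_{k+1}+O(\bar\alpha)\big).
\end{multline*}
Let $\tau_k=\exp(-\sum_{s=k}^{t-1}\alpha(s))$, with $\tau_k=1$ for $k\ge t$. Then
\begin{equation}\label{eq:filter}
x^i_\lambda(t)=\frac12\sum_{k\ge1}\xi_k\big(\tau_k^\lambda-\tau_{k-1}^\lambda\big)+O(\bar\alpha),
\end{equation}
and in the same way $x^i_4(t)=1-\tau_0+O(\bar\alpha)$. For these objectives,
\[
g(w,x)=\frac12\sum_{\lambda=1}^3\lambda(x_\lambda-w_1+w_2)^2+\frac12(x_4-1)^2.
\]
If $\tau_0\ge1/4$ and $\bar\alpha$ is small, the last term is at least $c$ for every $\xi$.

Suppose that $\tau_0<1/4$. Let $d=\lceil\log_2T\rceil$, and give each dyadic block $\{k+1,\dots,k'\}$ of $\{1,\dots,2^d\}$ the mass $\tau_{k'}-\tau_k$. The total mass exceeds $3/4$, and singletons have mass at most $\bar\alpha$. Passing repeatedly to the heavier half, we reach a block whose endpoint values $a=\tau_k$ and $b=\tau_{k'}$ satisfy $\frac14\le b-a\le\frac12$.

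Changing $\xi$ on this block from $-1$ to $1$ changes the main terms of \eqref{eq:filter} by
\[
(b-a)\big(1,\ a+b,\ \tfrac34(a+b)^2+\tfrac14(b-a)^2\big).
\]
If $|a+b-1|<1/20$, the third entry in parentheses is below $0.9$. In every case, then, two of these three changes differ by at least $1/80$. For small $\bar\alpha$, one of the two signs makes two of the first three coordinates of $x^i(t)$ differ by at least $1/200$, whatever $\xi$ is outside the block. Since $\gamma(x)\ge\frac14(x_\lambda-x_{\lambda'})^2$ for $\lambda,\lambda'\le3$, this proves \textit{a)}.

For \textit{b)}, draw one of the $d+1$ dyadic levels uniformly, and give each block of that level an independent uniform sign. For every deterministic schedule, the argument above gives $\gamma(x^i(t))\ge c$ for both agents with probability at least $1/(2d+2)$. Average over the schedule and fix the worst $\xi$.
\end{proof}

\subsection{Many agents}

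Suppose now that communication is perfect and that the agents share priorities $w(k)$ at each iteration. A \emph{priority-weighted gradient method} operates as follows. At iteration $k=0,\dots,T-1$ it selects finitely many points in the linear span of the answers from earlier iterations, and it receives $\nabla F_{w(k)}$ at these points. It then outputs a point $\hat x$ in the span of all answers. The coefficients may be random and may depend on everything observed. This class includes the iteration of Remark~\ref{rem:varying}, with any momentum, scalar step-size rule, averaging or number of parallel copies.

Let $\mathcal R(T)$ be the infimum over such methods of the worst-case value of $\E\gamma(\hat x)$. The worst case ranges over $n$, $m$, objectives satisfying Assumption~\ref{as:f}, and fixed sequences of priority vectors.

\begin{Theorem}\label{th:many}
For all $\kappa\ge2$ and $T\ge2$,
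\[
c\Delta\min\Big\{1,\frac{\log\kappa}{\log T}\Big\}\le\mathcal R(T)\le C\Delta\min\Big\{1,\frac{\log\kappa}{\log T}\Big\}.
\]
\end{Theorem}

\begin{proof}
If $T\ge(48\kappa)^2$, the upper bound is Corollary~\ref{cor:random} with Remark~\ref{rem:varying}. Otherwise output the origin, where $\gamma(0)\le\Delta$.

For the lower bound, rescale $x$ so that $\mu=1$, and assume first that $\kappa\ge4\cdot10^5$. Put
\[
b=\big\lfloor\sqrt{\kappa/10^5}\big\rfloor\ge2,\quad\nu=128b,\quad d=\lceil\log_bT\rceil.
\]
The agents are the $n=b^d$ leaves of a complete $b$-ary tree, numbered from left to right. At iteration $k$, all priority is on agent $k+1$.

\textit{Step 1: the objectives.} The decision vector consists of separate blocks $y\in\R^\nu$. A block is specified by two sets of agents $S,S'$ and a number $\sigma>0$. It contributes to $f_i$ the function
\begin{multline}\label{eq:block}
\frac12|y|^2+\mathbf 1_{i\in S}\Big[\frac\nu2(y_1-\sigma)^2+\frac{\nu^2}2\sum_{j\text{ even}}(y_j-y_{j+1})^2\Big]\\
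+\mathbf 1_{i\in S'}\,\frac{\nu^2}2\sum_{j\text{ odd}}(y_j-y_{j+1})^2,
\end{multline}
where $1\le j<\nu$. There are two kinds of blocks.
\begin{itemize}
\item For each leaf $i$ there is a block with $S=S'=\{i\}$ and $\nu\sigma^2/2=\Delta/(d+1)$.
\item For each internal node and each of the $2^b$ subsets of its children there is a block. Here $S$ is the set of leaves below the chosen children, $S'$ is the set of all other agents, and $\nu\sigma^2/2=2^{-b}\Delta/(d+1)$.
\end{itemize}
Each $f_i$ is nonnegative, and its Hessian has eigenvalues between $1$ and $1+\nu+4\nu^2\le\kappa$. A leaf has $d$ ancestors, so $f_i(0)\le\Delta$. Thus Assumption~\ref{as:f} holds.

\textit{Step 2: no block is completed.} In a given block, let $E_j$ be the span of the first $j$ coordinates. In a leaf block, all answers vanish before that leaf's iteration and lie in $E_1$ from then on.

In a block of the second kind, the gradient of an agent in $S$ maps $E_j$ into itself for odd $j$. The gradient of an agent in $S'$ does so for even $j$, including $j=0$. The iterations split into at most $b+2$ intervals, on each of which the active agent stays in $S$ or stays in $S'$. Each interval raises $j$ by at most one. Hence every block of $\hat x$ lies in $E_{2b}$.

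\textit{Step 3: the error in a balanced block.} Fix any priority vector $w$. For a given block, let $p=\sum_{i\in S}w_i$ and $p'=\sum_{i\in S'}w_i$, and let $\Psi$ be the contribution of the block to $F_w$. Call the block \emph{balanced} if $p,p'\ge1/16$.

Setting every coordinate to $p\sigma/(1+p)$ shows that
\[
\min\Psi\le\Psi(0)-\frac{\nu\sigma^2p^2}{2(1+p)}\le\Psi(0)-\frac{\nu\sigma^2p^2}4.
\]
If $y\in E_{2b}$, then $\sum_{j\le2b}(y_j-y_{j+1})^2\ge y_1^2/(2b)=64y_1^2/\nu$. In a balanced block, therefore,
\[
\Psi(y)\ge\Psi(0)-p\nu\sigma y_1+2\nu y_1^2\ge\Psi(0)-\frac{\nu\sigma^2p^2}8.
\]
The error $g(w,\hat x)$ is a sum of nonnegative block errors. Each balanced block contributes at least $2^{-10}\nu\sigma^2/2$.

\textit{Step 4: every priority vector balances enough blocks.} Take a deepest node whose leaves have total priority $P>1/2$. If it is a leaf, its block is balanced.

Otherwise each of its children has priority at most $1/2$. For a uniformly random subset of the children, $p$ has mean $P/2$ and variance at most $P/8$. Since $\frac12<P\le1$,
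\[
\E\,p(1-p)\ge\frac{3P}8-\frac{P^2}4\ge\frac18.
\]
As $p(1-p)\le1/4$, at least one third of the subsets have $p(1-p)\ge1/16$. Their blocks are balanced, because $p'=1-p$.

In both cases $g(w,\hat x)\ge\Delta/(3072(d+1))$. This holds for every $w$, and hence for $\gamma(\hat x)$. Since $d+1\le2+\log T/\log b$ and $\log b\ge c\log\kappa$, the lower bound follows.

Finally, for $2\le\kappa<4\cdot10^5$, take $b=2$ and multiply all terms of \eqref{eq:block} except $\frac12|y|^2$ by $10^{-6}$. The condition number is then below $2$, and only Step 3 changes. The minimizer of $\Psi$ is $\sigma$ times a vector that depends continuously on $(p,p')\in[1/16,1]^2$. Its last coordinate is nonzero, since otherwise the tridiagonal optimality conditions would force the whole vector to vanish, whereas $\nabla\Psi(0)\ne0$. By compactness and strong convexity, a balanced block contributes at least $c\sigma^2$. Step 4 then gives $\gamma(\hat x)\ge c\Delta/(d+1)$.
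\end{proof}

Theorem~\ref{th:many} uses at least $T$ agents, and it concerns methods that see the objectives only through the current priorities. It does not apply to protocols such as \cite{FROST,LSY}, which estimate the weights in order to cancel them.

\section{CONCLUSIONS}
\label{sec:concl}

This paper showed that distributed gradient descent remains Pareto efficient on average under arbitrary real-time changes of priorities, for all but a bounded number of step-size scales at any given accuracy. The guarantee needs no connectivity, its constant does not depend on the network, and it identifies the priorities that the agents end up serving. A random step size attains the rate $\Delta\log\kappa/\log T$, which is optimal among priority-weighted gradient methods. Two questions remain open. One is whether the factor $\log\log T$ is necessary for nonsmooth convex objectives. The other is how much faster an adaptive method can be when the number of agents is fixed.

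\end{document}
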